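\documentclass{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,hyperref}

\newcommand{\Hh}{\mathcal{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\inpr}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\Vert #1\Vert}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Dom}{Dom}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\Graph}{Graph}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\inte}{int}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{algorithm}{Algorithm}

\title{An Averaging Principle for Backward Penalty Schemes with Maximally Monotone Penalty Operators}
\author{Claude}
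\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} We determine the limit dynamics of the backward penalty scheme for $0\in Ax+Dx+N_{\zer B}(x)$ in a separable Hilbert space, with no Fitzpatrick-type or growth condition on the maximally monotone operator $B$. Here $D$ is monotone and Lipschitz continuous. The operator $A$ is either a subdifferential satisfying a density condition relative to $B$, or any maximally monotone operator with a zero of $B$ in the interior of its domain. Let the step sizes $\lambda$ tend to $0$ and the penalty parameters $\beta$ to $+\infty$, with vanishing variation of $1/\beta$ and $\lambda\beta^2\to\kappa$. For finite $\kappa$, on bounded time intervals and up to a fast rotation, the iterates follow an averaged monotone flow on the set of almost periodic points of $B$. For $\kappa=+\infty$ they follow the flow constrained to $\zer B$. This holds for starting points in the closed domain of the limit flow. Under a compactness assumption it holds for all starting points, along subsequences and after an initial layer. In the compact case, circular orbits of $B$ are the only obstruction to feasibility. If moreover $A$ is a subdifferential, $D$ is cocoercive, $\kappa>0$ and the solution set is nonempty and bounded, then the non-averaged iterates approach this set in norm.\vspace{1ex}

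\noindent\textbf{Key Words.} backward penalty algorithm, maximally monotone operator, averaging, singular limit, Fitzpatrick function, relaxation enhancement\vspace{1ex}

\noindent\textbf{AMS subject classification.} 47H05, 47H20, 34C29, 65K05

\section{Introduction and preliminaries}
\subsection{Motivation}
Penalty schemes for the inclusion
\[
0\in Ax+Dx+N_C(x),\qquad C:=\zer B,
\]
replace the normal cone $N_C$ by $\beta B$ with $\beta$ large. Banert and Bo\c{t} \cite{BB}, following \cite{AC,ACP,BC}, studied the iteration
\[
x_n=J_{\lambda_n\beta_nB}J_{\lambda_nA}(x_{n-1}-\lambda_nDx_{n-1}).
\]
Their main hypothesis for weak ergodic convergence involves the Fitzpatrick function $\varphi_B$ and the support function $\sigma_C$:
\begin{equation}\label{fitz}
\sum_{n\in\NN}\lambda_n\beta_n\Big(\sup_{u\in C}\varphi_B(u,p/\beta_n)-\sigma_C(p/\beta_n)\Big)<+\infty\qquad\text{for all }p\in\Ran N_C.
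\end{equation}
Conditions of this type remain standard, see \cite{ACC,BCH}. The last example of \cite{BB} shows that \eqref{fitz} fails for all parameters when $B$ is a nonzero skew operator, which is the basic model of a saddle point constraint. This raises the question of what penalization by a general monotone operator does, and whether it enforces the constraint at all.

We answer this question under either of the qualification conditions \eqref{Hsub} and \eqref{Hint} below. Every maximally monotone $B$ with a zero has a closed convex set $\Omega\supseteq C$ of almost periodic points, on which its flow is a group of rotations $e^{-sL}$. Suppose that $\lambda_n$ is small, $\beta_n$ is large, $1/\beta_n$ has small variation and $\lambda_n\beta_n^2$ is close to a finite $\kappa$. After the rotation is removed, the iterates follow a flow which is formally
\begin{equation}\label{formal}
0\in\dot y+\bar Ay+\bar Dy+\tfrac\kappa2L^*Ly+N_\Omega(y),
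\end{equation}
where the bars denote averages over the rotations. So the constraint that the penalty imposes is $\Omega$, and the additional pull towards $C$ comes from the discretization. For $\kappa=+\infty$ the constraint is $C$. Theorem \ref{thm:main} proves this on bounded time intervals for starting points in the closed domain of the limit flow. Under a compactness hypothesis, automatic in finite dimensions, it covers all starting points, along subsequences and after an initial layer.

Under this compactness hypothesis we draw two conclusions. First, for finite $\kappa$ the scheme enforces the constraint at every positive time if and only if $B$ has no circular orbit of finite energy (Theorem \ref{thm:circle}). In this sense the skew example of \cite{BB} is the only obstruction. Second, let $A$ be a subdifferential, $D$ cocoercive, $\kappa>0$ and the solution set nonempty and bounded. Then the distance of $x_n$ to this set tends to zero, without \eqref{fitz} and without square summable steps (Theorem \ref{thm:long}).

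The closest limit theorems known to us are linear and in continuous time. Burgarth et al.\ \cite[Theorem 1]{BFNPY} obtain the analogue of \eqref{formal} with $\kappa=0$ for matrices, with a rate. Constantin, Kiselev, Ryzhik and Zlato\v{s} \cite[Theorem 1.4]{CKRZ} take $A$ positive self-adjoint with compact resolvent and $B$ skew-adjoint, subject to compatibility conditions. They show that the solutions become instantly small as $\beta\to+\infty$ if and only if $B$ has no eigenvector in the form domain of $A$. Here both operators may be nonlinear and set-valued, and Corollary \ref{cor:cont} gives the continuous-time version. The final section contains examples, among them an extension of the criterion of \cite{CKRZ} to the $p$-Laplacian on the torus for $p\ge2$.

\subsection{Notation and preliminary results}
Throughout, $\Hh$ is a separable real Hilbert space. We write $\delta_S$ and $d_S$ for the indicator and the distance function of a set $S$. The letter $c$ denotes constants that may change from line to line.

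The following facts can be found in \cite{Brezis}. Let $M$ be maximally monotone, with resolvent $J_M=(\Id+M)^{-1}$, Yosida approximations $M_\mu$ and minimal section $M^\circ$. For $x\in\Dom M$ one has $\norm{M_\mu x}\le\norm{M^\circ x}$ and $M_\mu x\to M^\circ x$ as $\mu\downarrow0$. The set $\overline{\Dom M}$ is convex. If $\inte\Dom M$ is nonempty, it is the interior of $\overline{\Dom M}$, and $M$ is locally bounded on it. A sum of two maximally monotone operators is maximally monotone if one domain meets the interior of the other. Every monotone operator has a maximally monotone extension whose domain lies in the closed convex hull of the original domain. The Moreau envelopes $\Phi_\mu$ of a proper, convex and lower semicontinuous function $\Phi$ are convex, have Lipschitz gradients and increase to $\Phi$ as $\mu\downarrow0$.

The inclusion $-\dot y\in My$ generates a semigroup $S_M(t)$ of nonexpansive maps on $\overline{\Dom M}$. A \emph{trajectory} of $M$ is a function on an interval with $y(t)=S_M(t-s)y(s)$ for $s\le t$. Trajectories starting in $\Dom M$ are Lipschitz continuous and solve the inclusion almost everywhere, and every locally Lipschitz solution is a trajectory. All trajectories satisfy
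\begin{equation}\label{benilan}
\tfrac12\norm{y(t)-p}^2-\tfrac12\norm{y(s)-p}^2\le\int_s^t\inpr{q}{p-y(r)}\,dr\qquad\text{for }s\le t,\ (p,q)\in\Graph M.
\end{equation}
The \emph{Fitzpatrick function} $\varphi_M(x,u)=\sup\{\inpr xq+\inpr pu-\inpr pq:(p,q)\in\Graph M\}$ satisfies $\varphi_M(x,u)\ge\inpr xu$, with equality exactly on $\Graph M$ (see \cite{Fitzpatrick}).

The next lemma is a stability version of B\'enilan's uniqueness theorem \cite{Benilan}, and its proof uses his doubling of the time variable.

\begin{lemma}\label{lem:stab}
Let $M$ be maximally monotone, and let $v_j:[0,T]\to\Hh$ be uniformly bounded measurable functions with $v_j(0)\to y_0\in\overline{\Dom M}$. Suppose that
\[
\varepsilon_j(p,q):=\sup_{0\le s\le t\le T}\Big\{\tfrac12\norm{v_j(t)-p}^2-\tfrac12\norm{v_j(s)-p}^2-\int_s^t\inpr q{p-v_j(r)}\,dr\Big\}\to0
\]
for all $(p,q)$ in a dense subset of $\Graph M$. Then $v_j\to S_M(\cdot)y_0$ uniformly on $[0,T]$.
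\end{lemma}
\begin{proof}
The functions $\varepsilon_j\ge0$ are equi-Lipschitz on bounded sets, so they tend to zero on all of $\Graph M$. Let $y$ be a trajectory starting in $\Dom M$ and put $f_j(t,s)=\frac12\norm{v_j(t)-y(s)}^2$. For almost every $s$, the function $m(t)=f_j(t,s)+\int_0^t\partial_sf_j(r,s)\,dr$ differs by at most $\varepsilon_j(y(s),-\dot y(s))$ from the nonincreasing function $\inf_{r\le t}m(r)$.

Let $\rho$ be a smooth probability density with compact support in $(0,1)$ and put $\chi(t,s)=(T-t)\rho(s-t)$. Integrating $m$ against $-\partial_t\chi$ gives
\[
\int_0^T\big(\chi\,\partial_sf_j-f_j\,\partial_t\chi\big)\,dt\le\chi(0,s)f_j(0,s)+c\,\varepsilon_j(y(s),-\dot y(s)).
\]
We integrate over $s\in[0,T+1]$ and use $(\partial_t+\partial_s)\chi=-\rho(s-t)$. By dominated convergence,
\[
\int_0^T\!\!\int\rho(s-t)f_j(t,s)\,ds\,dt\le T\int\rho(s)f_j(0,s)\,ds+o(1).
\]
Let $j\to\infty$, then let $\rho$ concentrate at $0$, and finally let $y(0)\to y_0$. This shows that $v_j\to S_M(\cdot)y_0$ in $L^2$, and so almost everywhere along a subsequence of any given subsequence.

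Along such a subsequence let $t_j\to t$. Choose a point of convergence $s<t$, or $s=0$ if $t=0$. For $p\in\Dom M$ the hypothesis gives
\[
\limsup_j\norm{v_j(t_j)-p}^2\le\norm{S_M(s)y_0-p}^2+c_p(t-s).
\]
Letting $s\to t$ and then $p\to S_M(t)y_0$, we get $v_j(t_j)\to S_M(t)y_0$. This proves uniform convergence.
\end{proof}

\section{The averaged operator}
We work in the following setting.

\begin{problem}\label{prob}
Let $A,B:\Hh\rightrightarrows\Hh$ be maximally monotone, let $D:\Hh\to\Hh$ be monotone and Lipschitz continuous, and let $C:=\zer B\ne\emptyset$. Find $x$ with $0\in Ax+Dx+N_C(x)$.
\end{problem}

After a translation we may assume that $0\in C$. Let $\Omega$ be the union of the ranges of all trajectories of $B$ that are defined on $\RR$ and have relatively compact range. We call its elements the \emph{almost periodic points} of $B$. For a single limit set, the structure described next is due to Dafermos and Slemrod \cite{DS}.

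\begin{lemma}\label{lem:core}
The set $\Omega$ is closed and convex. There is a strongly continuous group $R(s)=e^{-sL}$ of linear isometries of $\Hh$, with skew-adjoint $L$ and relatively compact orbits, such that $R(s)\Omega=\Omega$ and $R(s)=S_B(s)$ on $\Omega$ for $s\ge0$. Moreover, $Ly\in By$ for all $y\in\Omega\cap\Dom L$, and $\Omega\cap\ker L=C$.
\end{lemma}
\begin{proof}
Any two points of $\Omega$ lie in a compact set that every $S_B(s)$ maps onto itself. A nonexpansive surjection of a compact metric space is an isometry \cite[Theorem 1.6.15]{BBI}. Hence $S_B(s)$ is an isometry of $\Omega$ onto itself. It fixes $0$, so it preserves inner products and extends uniquely to a linear isometry $R(s)$ of $\overline{\operatorname{span}}\,\Omega$ onto itself. Put $R(s)=\Id$ on the orthogonal complement and $R(-s)=R(s)^{-1}$. The group law, strong continuity and relative compactness of orbits pass from $\Omega$ to $\Hh$.

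Let $z=\sum_i\alpha_iy_i$ be a convex combination of points of $\Omega$. Then
\[
\norm{S_B(s)z-R(s)z}^2+\sum_i\alpha_i\norm{z-y_i}^2=\sum_i\alpha_i\norm{S_B(s)z-R(s)y_i}^2\le\sum_i\alpha_i\norm{z-y_i}^2.
\]
So $S_B(s)=R(s)$ on the $R$-invariant set $\overline{\operatorname{conv}}\,\Omega$, which is therefore contained in $\Omega$.

For $y\in\Omega\cap\Dom L$, differentiating \eqref{benilan} gives $\inpr{Ly-q}{y-p}\ge0$ for all $(p,q)\in\Graph B$. Thus $Ly\in By$. The last claim follows, since the points of $C$ are stationary.
\end{proof}

Let $G$ be the closure of $\{R(s):s\in\RR\}$ in the strong operator topology. It is a compact metrizable abelian group of linear isometries that preserve $\Omega$ and fix $C$ pointwise. We write $dg$ for its Haar probability measure.

A continuous function $f$ on $G$ is called \emph{differentiable} if $f'(g):=\frac{d}{ds}f(R(s)g)|_{s=0}$ exists and is continuous on $G$. A \emph{kernel} is an infinitely differentiable probability density $k$ on $G$. Mollification along $R$ shows that differentiable functions are dense in $C(G)$ and that there are kernels concentrating at $\Id$. The operator $Ky:=\int k(g)\,gy\,dg$ maps $\Omega$ into $\Omega\cap\Dom L^3$ and commutes with $L$. It tends strongly to $\Id$ when $k$ concentrates at $\Id$.

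Fix $\kappa\in[0,+\infty]$. \emph{For $\kappa=+\infty$ we replace $\Omega$ by $C$ and $R(s)$ by $\Id$ from now on}, so that $L=0$ and $G$ is trivial. We always assume one of the following two hypotheses. The origin stands here for any suitable point of $C$.
\begin{equation}\label{Hsub}
\left.\begin{minipage}{12cm}
$A=\partial\Phi$ with $\Phi$ proper, convex and lower semicontinuous, and $0\in C\cap\dom\Phi$. If $\kappa<+\infty$, the pairs $(p,q)\in\Graph B$ with $rp\in\dom\Phi$ for some $r>0$ are dense in $\Graph B$.
\end{minipage}\ \right\}\tag{H\textsubscript{sub}}
\end{equation}
\begin{equation}\label{Hint}
0\in C\cap\inte\Dom A.\quad\text{In this case we put }\Phi:=\delta_{\overline{\Dom A}}.\tag{H\textsubscript{int}}
\end{equation}
Some statements also require that
\begin{equation}\label{Hcomp}
\{x:\Phi(x)\le r,\ \norm x\le r\}\text{ is compact for every }r.\tag{H\textsubscript{comp}}
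\end{equation}

\begin{remark}
The density condition in \eqref{Hsub} holds whenever $\dom\Phi$ contains a neighbourhood of $0$ or a core of $B$. In particular, it follows from the compatibility conditions of \cite{CKRZ}. Hypothesis \eqref{Hcomp} always holds in finite dimensions, and under \eqref{Hint} it holds only there. None of the hypotheses restricts the growth of $B$ away from $C$.
\end{remark}

We now define the limit operator. Put
\[
\bar\Phi(y):=\int_G\Phi(gy)\,dg,\qquad\bar Dy:=\int_Gg^{-1}D(gy)\,dg.
\]
Then $\bar\Phi$ is proper, convex, lower semicontinuous and $G$-invariant, and $\bar D$ is monotone and Lipschitz continuous. For $y\in\dom\bar\Phi$, Jensen's inequality gives
\begin{equation}\label{jensen}
\Phi(gKy)\le\int_Gk(g^{-1}g_1)\Phi(g_1y)\,dg_1,
\end{equation}
where the right-hand side is continuous in $g$ and has mean $\bar\Phi(y)$.

For $0<\kappa<+\infty$ let $\Theta_\kappa:=\delta_\Omega+\frac\kappa4\norm{L\cdot}^2$, with value $+\infty$ outside $\Dom L$. For $\kappa\in\{0,+\infty\}$ let $\Theta_\kappa:=\delta_\Omega$.

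Under \eqref{Hint}, the set $U:=\{y:Gy\subseteq\inte\Dom A\}$ is an open convex neighbourhood of $0$ with $\overline U=\dom\bar\Phi$. For $y\in U$ the operator $A$ is bounded on $Gy$. Let $\bar A$ be any maximally monotone extension, with domain in $\overline U$, of the monotone map $U\ni y\mapsto\int g^{-1}A^\circ(gy)\,dg$. If $G$ is trivial, we take $\bar A=A$.

The \emph{averaged operator} is
\[
M_\kappa:=\partial(\bar\Phi+\Theta_\kappa)+\bar D\ \text{ under \eqref{Hsub}},\qquad M_\kappa:=\bar A+\partial\Theta_\kappa+\bar D\ \text{ under \eqref{Hint}}.
\]
It is maximally monotone. In particular, $M_\infty$ is $\partial(\Phi+\delta_C)+D$ or $A+N_C+D$, respectively. In both cases
\[
E_\kappa:=\overline{\Dom M_\kappa}=\overline{\Omega\cap\dom\bar\Phi}.
\]
Indeed, the points
\begin{equation}\label{good}
tKy\qquad(0<t<1,\ y\in\Omega\cap\dom\bar\Phi,\ k\text{ a kernel})
\end{equation}
are dense in $\Omega\cap\dom\bar\Phi$. They belong to $\dom\bar\Phi\cap\dom\Theta_\kappa$ and, under \eqref{Hint}, to $U$. Note that $E_\kappa$ is $G$-invariant.

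\section{An averaging principle for the backward penalty scheme}
We consider the first scheme of \cite{BB} for Problem \ref{prob}.

\begin{algorithm}\label{alg}
Given $x_0\in\Hh$ and positive numbers $\lambda_n,\beta_n$ with $\sum_n\lambda_n=+\infty$, set for $n\ge1$
\[
w_n=J_{\lambda_nA}(x_{n-1}-\lambda_nDx_{n-1}),\qquad x_n=J_{\lambda_n\beta_nB}\,w_n.
\]
\end{algorithm}

With $h_n:=\lambda_n\beta_n$, there are $a_n\in Aw_n$ and $b_n\in Bx_n$ such that
\begin{equation}\label{steps}
x_{n-1}-w_n=\lambda_n(a_n+Dx_{n-1}),\qquad w_n-x_n=h_nb_n.
\end{equation}
The scheme has a slow time $t_n:=\sum_{i\le n}\lambda_i$ and a fast time $\theta_n:=\sum_{i\le n}h_i$. Put $g_n:=R(\theta_n)$. As in Schochet's filtering method \cite{Schochet}, we remove the rotation by setting
\[
\hat x(0):=x_0,\qquad\hat x(t):=g_n^{-1}x_n\quad\text{for }t_{n-1}<t\le t_n.
\]

We study a sequence of runs indexed by $j\in\NN$. We mostly suppress this index, and limits refer to $j\to\infty$ unless stated otherwise. The sequence is called \emph{$\kappa$-admissible} if
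\begin{enumerate}
\item[(i)] the starting points are bounded;
\item[(ii)] $\lambda_n\to0$, $\beta_n\to+\infty$ and $\lambda_n\beta_n^2\to\kappa$, uniformly in $n$;
\item[(iii)] in case $\kappa<+\infty$, also $\nu:=\sup_n\beta_n^{-1}+\sum_n|\beta_{n+1}^{-1}-\beta_n^{-1}|\to0$.
\end{enumerate}
Condition (iii) follows from (ii) if $\beta_n$ is nondecreasing in $n$. For $\kappa<+\infty$ we have $\sup_nh_n\to0$. We may assume that all $\lambda_n\le1$.

The basic estimates are expressed through the numbers $\gamma_n\ge1$ defined by
\[
\lambda_n\gamma_n:=\lambda_n\big(1+|\inpr{a_n}{w_n}|\big)+h_n\inpr{b_n}{x_n}+\norm{x_{n-1}-w_n}^2+\norm{w_n-x_n}^2.
\]
Here $\inpr{b_n}{x_n}\ge0$ because $0\in C$.

\begin{lemma}\label{lem:energy}
Let $T,\rho>0$. There is a constant $c$ such that every run with $\norm{x_0}\le\rho$ and all $\lambda_n\le1$ satisfies, for $t_n\le T$,
\[
\norm{x_n}+\norm{w_n}\le c,\quad\sum_{i\le n}\lambda_i\gamma_i\le c,\quad|\Phi(w_n)|\le c\gamma_n,\quad\big|\norm{x_n}^2-\norm{x_{n-1}}^2\big|\le c\lambda_n\gamma_n.
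\]
Under \eqref{Hint} also $\norm{a_n}\le c\gamma_n$. If $\kappa<+\infty$, then for all $(p,q)$ in a dense subset of $\Graph B$,
\begin{equation}\label{fast}
\inpr{x_{n-1}-x_n}p\le h_n\inpr q{p-x_n}+c_p\lambda_n\gamma_n.
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{steps},
\[
\norm{x_n}^2-\norm{x_{n-1}}^2+\norm{x_{n-1}-w_n}^2+\norm{w_n-x_n}^2+2h_n\inpr{b_n}{x_n}+2\lambda_n\inpr{a_n+Dx_{n-1}}{w_n}=0.
\]
Under \eqref{Hsub} we have $\inpr{a_n}{w_n}\ge\Phi(w_n)-\Phi(0)\ge-c(1+\norm{w_n})$. Under \eqref{Hint}, $A$ is defined and bounded on a closed ball of some radius $r>0$ about $0$, and monotonicity gives $\inpr{a_n}{w_n}\ge r\norm{a_n}-c(1+\norm{w_n})$. In both cases Young's inequality yields
\[
1+\norm{x_n}^2+\tfrac12\norm{x_{n-1}-w_n}^2\le(1+c\lambda_n)(1+\norm{x_{n-1}}^2).
\]
So $x_n$ and $w_n$ are bounded and $\inpr{a_n}{w_n}\ge-c$. The remaining bounds follow from the identity, its sum over $n$, and the two lower estimates for $\inpr{a_n}{w_n}$.

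Next, $\inpr{a_n}p\le c_p\gamma_n$. Under \eqref{Hint} this holds for all $p$. Under \eqref{Hsub} it holds whenever $rp\in\dom\Phi$ with $r>0$, since $r\inpr{a_n}p\le\inpr{a_n}{w_n}+\Phi(rp)-\Phi(w_n)$. Monotonicity of $B$ gives $\inpr{b_n}p\le\inpr{b_n}{x_n}+\inpr q{p-x_n}$. Inserting both estimates into \eqref{steps} proves \eqref{fast}.
\end{proof}

By the Cauchy--Schwarz inequality, the lemma implies
\begin{equation}\label{close}
\sum_{t_n\le T}\lambda_n\big(\norm{x_{n-1}-w_n}+\norm{w_n-x_n}\big)\le c\sup_n\lambda_n^{1/2}.
\end{equation}

The main step is to identify the joint weak limit of the iterates and their phases $g_n$, which is a two-scale limit in the sense of Nguetseng \cite{Nguetseng}. Inequality \eqref{fast} is affine in the iterates, up to a negligible error. It therefore survives weak limits, and it turns into a bound on $\varphi_B$.

\begin{lemma}\label{lem:two}
Consider a $\kappa$-admissible sequence and indices $l<m$, depending on $j$, with $t_m$ bounded and $t_m-t_l\to\tau>0$. Along a subsequence there is $\xi\in\dom\bar\Phi\cap\dom\Theta_\kappa$ such that, with sums over $l<n\le m$,
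\begin{gather}
\frac1\tau\sum\lambda_n\phi(g_n)\to\int_G\phi\,dg,\qquad\frac1\tau\sum\lambda_n\inpr{f(g_n)}{x_n}\to\int_G\inpr{f(g)}{g\xi}\,dg,\label{two}\\
\liminf\frac1\tau\sum\lambda_n\Phi(w_n)\ge\bar\Phi(\xi),\label{lsc}
\end{gather}
for all $\phi\in C(G)$ and $f\in C(G;\Hh)$. In \eqref{two} one may replace $g_n$ by $g_{n-1}$, and $x_n$ by $x_{n-1}$ or $w_n$.
\end{lemma}
\begin{proof}
The replacements are justified by \eqref{close} and uniform continuity on $G$.

Let first $\kappa=+\infty$, and let $\xi$ be a weak limit of $\frac1\tau\sum\lambda_nx_n$. We have $\sum\lambda_n\norm{b_n}^2=\sum\norm{w_n-x_n}^2/(\lambda_n\beta_n^2)\to0$. Averaging $\inpr q{p-x_n}\ge\inpr{b_n}{p-x_n}$ gives $\inpr q{p-\xi}\ge0$ for all $(p,q)\in\Graph B$. So $\xi\in C$, and \eqref{two} holds.

Now let $\kappa<+\infty$. For differentiable $f$ and bounded $z_n$, both scalar or both vector-valued,
\begin{equation}\label{parts}
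\sum\beta_n^{-1}\inpr{f(g_{n-1})}{z_{n-1}-z_n}-\sum\lambda_n\inpr{f'(g_n)}{z_n}\to0.
\end{equation}
Indeed, $f(g_n)-f(g_{n-1})=h_n(f'(g_n)+o(1))$ uniformly in $n$, and Abel summation gives $\sum\beta_n^{-1}\big(\inpr{f(g_{n-1})}{z_{n-1}}-\inpr{f(g_n)}{z_n}\big)=O(\nu)$.

Taking $z_n=1$, we see that every weak$^*$ cluster point of the measures $\phi\mapsto\frac1\tau\sum\lambda_n\phi(g_n)$ annihilates all derivatives. It is therefore invariant under $R$, hence under $G$, and so it is the Haar measure. This proves the first part of \eqref{two}.

The space $C(G;\Hh)$ is separable. So along a subsequence the functionals $f\mapsto\frac1\tau\sum\lambda_n\inpr{f(g_n)}{x_n}$ converge pointwise, and the limit is bounded by $c\int\norm f\,dg$. It thus has the form $\int\inpr fX\,dg$ with $X\in L^2(G;\Hh)$.

Let $k$ be a kernel. Multiply \eqref{fast} by $k(g_{n-1})/\beta_n$ and sum. The error terms add up to $O(\nu)$, so \eqref{parts} gives
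\[
\Big\langle p,\int k'X\,dg\Big\rangle\le\Big\langle q,p-\int kX\,dg\Big\rangle.
\]
By density this holds for all $(p,q)\in\Graph B$. Apply it to the translates of $k$. For $Y(g):=\int k(g_1g^{-1})X(g_1)\,dg_1$ we obtain
\[
-\inpr{Y(g)}{Y'(g)}\le\varphi_B(Y(g),-Y'(g))\le0\qquad\text{for all }g\in G.
\]
The left-hand side is continuous and has integral zero, being the derivative of $-\frac12\norm Y^2$. Hence both inequalities are equalities, and $-Y'(g)\in BY(g)$ for all $g$.

Thus $s\mapsto Y(R(s))$ is a trajectory of $B$ on $\RR$ with relatively compact range. By Lemma \ref{lem:core} and continuity, $Y(\Id)\in\Omega$ and $Y(g)=gY(\Id)$. When $k$ concentrates at $\Id$, $Y$ tends to $X$ in $L^2$. Since $\Omega$ is closed, $X(g)=g\xi$ for some $\xi\in\Omega$. This proves \eqref{two}.

If $0<\kappa<+\infty$, apply \eqref{parts} to $f(g)=gz$ with $z\in\Dom L$. It gives
\[
\tau|\inpr{Lz}\xi|\le\norm z\limsup\Big(\sum\beta_n^{-2}\Big)^{1/2}\Big(\sum\norm{x_{n-1}-x_n}^2\Big)^{1/2}\le c\norm z,
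\]
because $\sum\beta_n^{-2}\to\tau/\kappa$. Hence $\xi\in\Dom L^*=\Dom L$.

Finally, for every $\kappa$ we average the inequality
\[
\Phi(w_n)\ge\Phi_\mu(g_n\xi)+\inpr{\nabla\Phi_\mu(g_n\xi)}{w_n-g_n\xi},
\]
use \eqref{two} and let $\mu\downarrow0$. This gives \eqref{lsc}. Then $\bar\Phi(\xi)<+\infty$ by Lemma \ref{lem:energy}.
\end{proof}

\begin{lemma}\label{lem:slow}
For a $\kappa$-admissible sequence and any $T>0$, the quantities $\varepsilon_j(y,v)$ of Lemma \ref{lem:stab}, formed with the functions $\hat x$, tend to zero for all $(y,v)\in\Graph M_\kappa$.
\end{lemma}
\begin{proof}
Take indices $l\le m$ with $t_m$ bounded and $t_m-t_l\to\tau\ge0$. It suffices to show that, along a subsequence,
\begin{equation}\label{goal}
I(y):=\limsup\big(\tfrac12\norm{x_m-g_my}^2-\tfrac12\norm{x_l-g_ly}^2\big)\le\lim\int_{t_l}^{t_m}\inpr v{y-\hat x(t)}\,dt.
\end{equation}
Note that $I$ is Lipschitz continuous on $\Hh$.

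Let first $y\in\Omega\cap\Dom L^3$ be arbitrary and put $u_n:=g_ny$. Then $Lu_n\in Bu_n$ and
\[
(w_n-u_{n-1})-(x_n-u_n)=h_n(b_n-Lu_n)-\tfrac12h_n^2L^2u_n+O(h_n^3\norm{L^3y}).
\]
We take the inner product with $x_n-u_n$ and use the monotonicity of $B$. For the first half of the step we use \eqref{steps} and the monotonicity of $D$. Together these give
\begin{equation}\label{slow}
\begin{aligned}
\tfrac12\norm{x_n-u_n}^2-\tfrac12\norm{x_{n-1}-u_{n-1}}^2\le{}&\lambda_n\inpr{a_n}{u_{n-1}-w_n}+\lambda_n\inpr{Du_{n-1}}{u_{n-1}-x_{n-1}}\\
&+\tfrac12h_n^2\inpr{L^2u_n}{x_n-u_n}\\
&+c\lambda_n\norm{x_{n-1}-w_n}+ch_n^3\norm{L^3y}.
\end{aligned}
\end{equation}

Suppose that $\tau=0$. If $y$ has the form \eqref{good}, then $\Phi$, respectively $A$, is bounded on $Gy$. So the right-hand side of \eqref{slow} is at most $c_y\lambda_n$. By density $I\le0$ on $E_\kappa$, which is \eqref{goal}.

Suppose that $\tau>0$, and take $\xi$ from Lemma \ref{lem:two}. The right-hand side of \eqref{goal} is then $\tau\inpr v{y-\xi}$. Put
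\[
\mathcal A(y):=\limsup\frac1\tau\sum\lambda_n\inpr{a_n}{g_{n-1}y-w_n}.
\]
For $y\in\dom\Theta_\kappa$ let $Q(y):=\frac\kappa2\inpr{Ly}{Ly-L\xi}$ if $0<\kappa<+\infty$, and $Q(y):=0$ otherwise. Thus $-Q(y)$ is the derivative of $\Theta_\kappa$ at $y$ in the direction $\xi-y$. We sum \eqref{slow} and use $h_n^2=\lambda_n\cdot\lambda_n\beta_n^2$, \eqref{close} and \eqref{two}. This gives
\begin{equation}\label{limit}
I(y)/\tau\le\mathcal A(y)+\inpr{\bar Dy}{y-\xi}+Q(y)\qquad\text{for }y\in\Omega\cap\Dom L^3.
\end{equation}
Now let $(y,v)\in\Graph M_\kappa$. When the kernel concentrates at $\Id$, we have $Ky\to y$ and $Q(Ky)\to Q(y)$.

Assume \eqref{Hsub}. The subgradient inequality, \eqref{jensen}, \eqref{two} and \eqref{lsc} give $\mathcal A(Ky)\le\bar\Phi(y)-\bar\Phi(\xi)$. Applying \eqref{limit} to $Ky$ and passing to the limit, we get
\[
I(y)/\tau\le\bar\Phi(y)-\bar\Phi(\xi)+\inpr{\bar Dy}{y-\xi}+Q(y).
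\]
Test $v-\bar Dy\in\partial(\bar\Phi+\Theta_\kappa)(y)$ with $y+t(\xi-y)$, use the convexity of $\bar\Phi$ and let $t\downarrow0$. This shows that the right-hand side is at most $\inpr v{y-\xi}$.

Assume \eqref{Hint}. Since $\sum\lambda_n\norm{a_n}\le c$, the function $\mathcal A$ is Lipschitz continuous, and \eqref{limit} extends to $y$. Write $v=v_1+v_2+\bar Dy$ with $v_1\in\bar Ay$ and $v_2\in\partial\Theta_\kappa(y)$. As $Q(y)\le\inpr{v_2}{y-\xi}$, it remains to prove $\mathcal A(y)\le\inpr{v_1}{y-\xi}$.

For every $u\in\Hh$, the inclusion $A_\mu u\in A(u-\mu A_\mu u)$ implies
\[
\inpr{a_n}{u-w_n}\le\inpr{A_\mu u}{u-w_n}+\mu\norm{a_n}\norm{A_\mu u}.
\]
Take $u=g_{n-1}z$ with $z\in U$, average by \eqref{two} and let $\mu\downarrow0$. We obtain $\mathcal A(z)\le\inpr{v_z}{z-\xi}$, where $v_z:=\int g^{-1}A^\circ(gz)\,dg\in\bar Az$.

For small $\epsilon>0$ choose $z=(1-\epsilon-\epsilon^2)y+\epsilon\xi$. This point lies in $U$, because $y,\xi\in\overline U$ and $0\in U$. It satisfies $\epsilon(z-\xi)=(1-\epsilon-\epsilon^2)(y-z)-\epsilon^2z$. Monotonicity of $\bar A$ at the pairs of points $z,y$ and $z,0$ therefore gives
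\[
\inpr{v_z}{z-\xi}\le\inpr{v_1}{z-\xi}+\epsilon\inpr{v_1-v_0}z,
\]
with $v_0\in\bar A0$ fixed. Letting $\epsilon\downarrow0$ completes the proof.
\end{proof}

For arbitrary starting points we must also show that the iterates reach $E_\kappa$ in negligible slow time.

\begin{lemma}\label{lem:layer}
Assume \eqref{Hcomp}. For a $\kappa$-admissible sequence and $\delta>0$, there are a subsequence and indices $n$ with $t_n\le\delta$ such that $x_n$ converges strongly to a point of $E_\kappa$.
\end{lemma}
\begin{proof}
Let $\kappa=+\infty$. By Lemma \ref{lem:energy} we can choose $n$ with $t_n\le\delta$ and $\gamma_n\le2c/\delta$. Then $w_n$ stays in a compact subset of $\dom\Phi$, $x_n-w_n\to0$, and $\norm{b_n}^2\le\gamma_n/(\lambda_n\beta_n^2)\to0$. So $x_n$ has a cluster point in $C\cap\dom\Phi$. From now on let $\kappa<+\infty$.

\emph{Step 1: a good index.} Put $N:=\nu^{-1/2}$. Split the indices with $t_n\le\delta$ into consecutive blocks $P$ with $N\le\sum_Ph_n\le2N$ and a remainder with $\sum h_n<N$. Let $m_P:=\min_P\beta_n^{-1}$. Since $\lambda_n=h_n/\beta_n$,
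\[
\delta-o(1)\le2N\sum_Pm_P+3N\nu,\qquad\sum_Pm_P\sum_{n\in P}h_n\gamma_n\le c.
\]
So for large $j$ some block $P=\{n_0+1,\dots,n_1\}$ satisfies $\sum_Ph_n\gamma_n\le\Lambda N/2$, where $\Lambda:=6c/\delta$. Let $l\in\{n_0,\dots,n_1\}$ maximize $\sum_{n_0<n\le l}h_n(\gamma_n-\Lambda)$. The maximum is nonnegative, so $\theta_l-\theta_{n_0}\le N/2$ and $\theta_{n_1}-\theta_l\to+\infty$. By maximality,
\begin{equation}\label{sun}
\sum_{l<n\le m}h_n\gamma_n\le\Lambda(\theta_m-\theta_l)\qquad\text{for }l\le m\le n_1.
\end{equation}

\emph{Step 2: the limit in fast time.} By \eqref{sun} we have $\gamma_{l+1}\le\Lambda$. So along a subsequence $x_l$, $w_{l+1}$ and $x_{l+1}$ converge to a common limit $\bar x\in\overline{\Dom B}$. Inequality \eqref{fast} and Lemma \ref{lem:energy} give
\[
\tfrac12\norm{x_n-p}^2-\tfrac12\norm{x_{n-1}-p}^2\le h_n\inpr q{p-x_n}+c_p\lambda_n\gamma_n.
\]
On any bounded interval of fast time after $\theta_l$ we have $\sum\lambda_n\gamma_n=O(\nu)$ by \eqref{sun}. We apply Lemma \ref{lem:stab} to $B$. It shows that $x_n$, as a step function of $\theta_n-\theta_l$, converges locally uniformly to $Y:=S_B(\cdot)\bar x$. The same then holds for $w_n$. Fatou's lemma and \eqref{sun} yield
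\begin{equation}\label{mean}
\int_0^s\Phi(Y(r))\,dr\le c\Lambda s\qquad\text{for all }s>0.
\end{equation}
By a diagonal argument, it remains to find a point of $E_\kappa$ in the set $\omega(Y)$ of strong cluster points of $Y$ at $+\infty$.

\emph{Step 3: recurrence.} The trajectory $Y$ is bounded, so $\Phi\circ Y$ is bounded below. By \eqref{mean} and \eqref{Hcomp}, $Y$ lies in some compact set $\mathcal K$ for a set of times of lower density at least $1/2$. In particular, there is $y_1\in\omega(Y)$.

Cover $\mathcal K$ by $N_\epsilon$ sets of diameter at most $\epsilon$. Suppose that the points $S_B(s_i)y_1$, $i=1,\dots,r$, are pairwise more than $\epsilon$ apart. Distances between trajectories are nonincreasing, so the same is true of the points $Y(t+s_i)$ for every $t\ge0$. At most $N_\epsilon$ of them lie in $\mathcal K$, and averaging over $t$ gives $r\le2N_\epsilon$.

Hence the forward orbit of $y_1$ is relatively compact. Its limit set is nonempty, compact, and mapped onto itself by every $S_B(s)$. It is therefore contained in $\Omega\cap\omega(Y)$. Let $y$ be one of its points. For all $t,s\ge0$ we have $\norm{Y(t+s)-R(s)y}\le\norm{Y(t)-y}$, and the right-hand side can be made arbitrarily small. The time averages of a continuous function on $G$ along $R$ tend to its Haar mean. Since $\Phi_\mu\le\Phi$ is Lipschitz on bounded sets, \eqref{mean} gives $\int\Phi_\mu(gy)\,dg\le c\Lambda$ for all $\mu>0$. Thus $\bar\Phi(y)<+\infty$ and $y\in E_\kappa$.
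\end{proof}

\begin{theorem}\label{thm:main}
In the setting of Problem \ref{prob}, let $\kappa\in[0,+\infty]$ and assume \eqref{Hsub} or \eqref{Hint}. Consider a $\kappa$-admissible sequence of runs of Algorithm \ref{alg}.
\begin{enumerate}
\item[(i)] If the starting points converge to $y_0\in E_\kappa$, then $\hat x\to S_{M_\kappa}(\cdot)y_0$ in norm, uniformly on compact subsets of $[0,+\infty)$.
\item[(ii)] If \eqref{Hcomp} holds, then every subsequence has a further subsequence along which $\hat x$ converges in norm, uniformly on compact subsets of $(0,+\infty)$, to a trajectory of $M_\kappa$ on $(0,+\infty)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) follows from Lemmas \ref{lem:stab} and \ref{lem:slow}.

For (ii), fix $\delta>0$ and take the indices $n$ from Lemma \ref{lem:layer}. Along a subsequence, $t_n$ and $g_n$ converge as well. Since $E_\kappa$ is $G$-invariant, $\hat x(t_n)$ converges to a point of $E_\kappa$. By Lemma \ref{lem:slow}, Lemma \ref{lem:stab} applies to $\hat x(t_n+\cdot)$. So $\hat x$ converges locally uniformly on $[\delta,+\infty)$ to a trajectory of $M_\kappa$. A diagonal argument over $\delta\downarrow0$ concludes the proof.
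\end{proof}

The penalized flow in continuous time corresponds to $\kappa=0$.

\begin{corollary}\label{cor:cont}
Assume \eqref{Hsub} or \eqref{Hint} with $\kappa=0$, and let $A+\beta B$ be maximally monotone for all $\beta>0$. Let $\beta^j\to+\infty$, and let $x^j$ be trajectories of $A+D+\beta^jB$ on $[0,+\infty)$ with bounded initial values. Then (i) and (ii) of Theorem \ref{thm:main} hold for $\hat x(t):=R(-\beta^jt)x^j(t)$, with limit operator $M_0$.
\end{corollary}
\begin{proof}
Fix $\beta$ and run Algorithm \ref{alg} with constant parameters $\lambda,\beta$. For $a\in Ap$ and $b\in Bp$, monotonicity and \eqref{steps} give
\[
\tfrac12\norm{x_n-p}^2-\tfrac12\norm{x_{n-1}-p}^2\le\lambda\inpr{a+Dp+\beta b}{p-x_n}+c\lambda\big(\norm{x_{n-1}-w_n}+\norm{w_n-x_n}\big).
\]
By \eqref{close} and Lemma \ref{lem:stab}, the scheme converges to the flow of $A+D+\beta B$ as $\lambda\downarrow0$. This is a product formula of the type found in \cite{BP}. Choose $\lambda^j\le(\beta^j)^{-3}$ so that the run starting at $x^j(0)$ stays within $1/j$ of $x^j$ on $[0,j]$. These runs are $0$-admissible. Their phases differ from $\beta^jt$ by at most $\lambda^j\beta^j\to0$, so Theorem \ref{thm:main} gives the claim.
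\end{proof}

\section{Feasibility and convergence without the Fitzpatrick condition}
A \emph{circular orbit} of $B$ is a nonconstant trajectory of the form $s\mapsto e_0+\cos(\omega s)e_1+\sin(\omega s)e_2$. It lies in $\Omega$, and by Lemma \ref{lem:core} it is a circle with centre $e_0\in C$.

\begin{lemma}\label{lem:circle}
Let $\kappa<+\infty$. Then $E_\kappa\subseteq C$ if and only if $B$ has no circular orbit contained in $\dom\Phi$. Under \eqref{Hint} this means that $B$ has no circular orbit at all.
\end{lemma}
\begin{proof}
Let $y\in(\Omega\cap\dom\bar\Phi)\setminus C$. The function $g\mapsto gy$ is not constant. So there is a nontrivial character $\chi$ of $G$ with $e_1+ie_2:=\int\chi(g)\,gy\,dg\ne0$ in the complexification of $\Hh$. Write $\chi(R(s))=e^{i\omega s}$ with $\omega\ne0$. For the kernel $k=1+\operatorname{Re}\chi$ we have $Ky\in\Omega$ and
\[
R(s)Ky=\int_Ggy\,dg+\cos(\omega s)e_1+\sin(\omega s)e_2.
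\]
This circular orbit lies in $\dom\Phi$ by \eqref{jensen}.

Conversely, take a circular orbit in $\dom\Phi$. The concentric circle of half the radius is a $G$-orbit in $\Omega\setminus C$. It lies in an inscribed square, on which $\Phi$ is bounded by convexity. Hence it lies in $E_\kappa$.

Finally, under \eqref{Hint} any circular orbit can be scaled towards $0$, within $\Omega$, until it lies in $\Dom A$.
\end{proof}

\begin{theorem}\label{thm:circle}
Assume \eqref{Hsub} or \eqref{Hint}, together with \eqref{Hcomp}, and fix the parameters of a $\kappa$-admissible sequence. Consider the property
\begin{equation}\label{feas}
\max_{\delta\le t_n\le T}d_C(x_n)\to0\quad\text{for all }0<\delta<T\text{ and all bounded sequences of starting points.}
\end{equation}
If $\kappa=+\infty$, then \eqref{feas} holds. If $\kappa<+\infty$, then \eqref{feas} holds if and only if $B$ has no circular orbit contained in $\dom\Phi$.
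\end{theorem}
\begin{proof}
Since $G$ fixes $C$, we have $d_C(x_n)=d_C(\hat x(t_n))$. If $E_\kappa\subseteq C$, then \eqref{feas} follows from Theorem \ref{thm:main}(ii). Otherwise start at a point $y_0\in E_\kappa\setminus C$. For small $t>0$ we have $S_{M_\kappa}(t)y_0\notin C$, so \eqref{feas} fails by Theorem \ref{thm:main}(i). It remains to use $E_\infty\subseteq C$ and Lemma \ref{lem:circle}.
\end{proof}

We turn to a single run over an infinite horizon. Under \eqref{Hsub} the solution set is $Z:=\zer(\partial(\Phi+\delta_C)+D)$. It equals $\zer(A+D+N_C)$ when $A+N_C$ is maximally monotone, as is assumed in \cite{BB}.

\begin{theorem}\label{thm:long}
Assume \eqref{Hsub} and \eqref{Hcomp}. Let $D$ be $\eta$-cocoercive with $\eta>0$, and let $Z$ be nonempty and bounded. In Algorithm \ref{alg}, let $\lambda_n\to0$, $\beta_n\to+\infty$ and $\lambda_n\beta_n^2\to\kappa$ as $n\to\infty$. If $\kappa<+\infty$, let $\sum_n|\beta_{n+1}^{-1}-\beta_n^{-1}|<+\infty$. Suppose that $\kappa>0$, or that $\Phi$ is strictly convex, or that $B$ has no circular orbit in $\dom\Phi$. Then $d_Z(x_n)\to0$ for every starting point. In particular, if the solution is unique, then $x_n$ converges strongly to it.
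\end{theorem}
\begin{proof}
Put $F:=\bar\Phi+\Theta_\kappa$. The operator $\Pi:=\int g\,dg$ is the orthogonal projection onto $\ker L$, and $\Pi\Omega=C$.

\emph{Step 1: $\zer M_\kappa=Z$.} For $z\in C$ and $y\in\Omega$ we have $F(y)\ge\Phi(\Pi y)=F(\Pi y)$ and $\inpr{\bar Dz}y=\inpr{Dz}{\Pi y}$. Hence $C\cap\zer M_\kappa=Z$. Now let $y\in\zer M_\kappa$ and $z=\Pi y$. Then
\[
F(y)-F(z)\le\inpr{\bar Dy}{z-y}\le\inpr{\bar Dz}{z-y}=0.
\]
So $\Theta_\kappa(y)=0$ and $\bar\Phi(y)=\Phi(\Pi y)$. If $\kappa>0$, the first equality gives $y\in C$. If $\Phi$ is strictly convex, the second one does. In the remaining case we use Lemma \ref{lem:circle}.

\emph{Step 2: the limit flow approaches $Z$ uniformly on bounded sets.} By Jensen's inequality, $\bar D$ is $\eta$-cocoercive. Fix $z\in Z$ and put
\[
W(y):=F(y)-F(z)+\inpr{\bar Dz}{y-z}+\eta\norm{\bar Dy-\bar Dz}^2.
\]
This function is nonnegative and lower semicontinuous, and it vanishes only on $Z$. Moreover, $\inpr v{y-z}\ge W(y)$ for $v\in M_\kappa y$. So every trajectory satisfies $\int_0^\infty W(y(t))\,dt\le\frac12\norm{y(0)-z}^2$.

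If $F(y)\le r$, then $\Phi(gy)\le r$ for some $g\in G$. Hence bounded subsets of sublevel sets of $F$ are relatively compact. It follows that $W$ is bounded away from zero on every bounded set on which $d_Z\ge\epsilon>0$. Since $\norm{y(t)-z}$ and $d_Z(y(t))$ are nonincreasing, the claim follows.

\emph{Step 3: transfer to the scheme.} For all $\rho,\epsilon>0$ there are $T\ge1$ and $n_0$ with the following property. If the scheme is restarted at an index $l\ge n_0$ from any point of norm at most $\rho$, then
\begin{equation}\label{trap}
d_Z(x_n)\le\epsilon\qquad\text{whenever }T\le t_n-t_l\le T+1.
\end{equation}
Indeed, any sequence of such restarted runs with $l\to\infty$ is $\kappa$-admissible. By Lemma \ref{lem:energy}, its limit trajectories satisfy $\norm{y(1)}\le c(\rho)$. By Step 2 there is $T$, depending only on $\rho$ and $\epsilon$, such that they satisfy $d_Z(y(t))\le\epsilon/2$ for $t\ge T$. A failure of \eqref{trap} for arbitrarily large $l$ would contradict Theorem \ref{thm:main}(ii).

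It remains to show that $(x_n)$ is bounded. Take $\epsilon=1$ and $\rho=2+\sup_{z\in Z}\norm z$. Split the late iterations into blocks whose durations lie in $[T,T+1]$. Once $\lambda_n\le2\eta$, the map $\mathcal T$ associated with a block is nonexpansive. By \eqref{trap} it sends the ball of radius $\rho$ into the ball of radius $\rho-1$. Comparing $x$ with its projection onto the former ball gives $\norm{\mathcal Tx}\le\max\{\norm x,\rho\}-1$. So the iterates are bounded at the ends of the blocks, and by Lemma \ref{lem:energy} also inside them. Now \eqref{trap}, with $\rho=\sup_n\norm{x_n}$ and arbitrary $\epsilon$, proves the theorem.
\end{proof}

\begin{remark}
(a) Convergence in distance without a growth condition was obtained by Cabot \cite{Cabot} for a proximal method in finite dimensions, when both levels are minimization problems. For general $B$ and $A=\Id$, Cominetti, Peypouquet and Sorin \cite{CPS} proved strong convergence of the flow when $1/\beta$ has bounded variation.

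(b) Our results give no rates. Theorem \ref{thm:main}(ii) does not identify the initial value of the limit trajectory. Theorem \ref{thm:long} does not assert convergence to a single point when there are several solutions.
\end{remark}

\section{Examples}
Below, $\mathsf J$ denotes the rotation of $\RR^2$ by a right angle.

\begin{example}
Let $B\ne0$ be linear, continuous and skew, so that \eqref{fitz} fails for all parameters. Hypothesis \eqref{Hsub} holds if $\dom\Phi$ contains $0$ and generates a dense cone. If \eqref{Hcomp} holds, $D$ is cocoercive and $Z$ is nonempty and bounded, then Theorem \ref{thm:long} applies with $\lambda_n=1/n$ and $\beta_n=n^b$ for every $b\ge1/2$.

This exponent is sharp. For $B=\mathsf J$ and $A=D=0$ we have $Z=\{0\}$ and $\norm{x_n}^2=\norm{x_0}^2\prod_{i\le n}(1+i^{2b-2})^{-1}$. The limit is positive when $b<1/2$ and $x_0\ne0$.
\end{example}

\begin{example}
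The operator $B=\mathsf J+N_{[-1,1]^2}$ describes the game of matching pennies, and $C=\{0\}$. Trajectories in $\Omega$ have constant norm, so the normal cone is inactive along them. Hence $\Omega$ is the closed unit disc and $L=\mathsf J$. For $\Phi(x)=|x_1|$ and $D=0$ we get $\bar\Phi(y)=\frac2\pi\norm y$. For finite $\kappa$, the iterates enter the disc in negligible slow time and rotate rapidly. Their limiting radius obeys $\dot r=-\frac2\pi-\frac\kappa2r$ until it vanishes.
\end{example}

\begin{example}
For finite $\kappa$, neither the density condition nor compactness can be removed from Theorem \ref{thm:main}(ii). Take $D=0$ and constant parameters, with $h=\lambda\beta$.

First let $B=\mathsf J$ and $\Phi=\delta_{\RR\times\{0\}}$. Then $E_\kappa=\{0\}$ and $A+N_C$ is maximally monotone. But $w_{n+1}=w_n/(1+h^2)$, so in the limit the iterates only decay like $e^{-\kappa t}$.

Next let $A=0$, and let $B$ be continuous and skew with no complex eigenvalues. Then $E_\kappa=\{0\}$ by Lemma \ref{lem:circle}. But $\norm{x_n}\ge(1+h^2\norm B^2)^{-n/2}\norm{x_0}$, and this bound tends to $e^{-\kappa\norm B^2t/2}\norm{x_0}$ as $t_n\to t$.
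\end{example}

\begin{example}
Let $2\le p<\infty$ and let $V$ be a Lipschitz divergence-free vector field on the torus $\mathbb T^d$. Consider in $\Hh=L^2(\mathbb T^d)$ the equation
\[
\partial_tx+\beta\,V\cdot\nabla x=\operatorname{div}(|\nabla x|^{p-2}\nabla x).
\]
Here $\Phi(x)=\frac1p\int|\nabla x|^p$, with domain $W^{1,p}$, satisfies \eqref{Hcomp}. The operator $B=V\cdot\nabla$ is skew-adjoint. The Lipschitz functions are dense and invariant under its flow, so they form a core and \eqref{Hsub} holds. The sum $\partial\Phi+\beta B$ is maximally monotone by the Minty--Browder theorem in $W^{1,p}\subseteq\Dom B$. Hence Corollary \ref{cor:cont} identifies the limit as $\beta\to+\infty$ with the gradient flow of $\bar\Phi+\delta_\Omega$.

Circular orbits in $W^{1,p}$ correspond to complex $W^{1,p}$ eigenfunctions of $B$ with nonzero eigenvalue. By Lemma \ref{lem:circle}, $E_0$ consists of the constants exactly when $B$ has no nonconstant eigenfunction in $W^{1,p}$. The equation conserves the spatial mean. As in the proof of Theorem \ref{thm:circle}, the following statements are therefore equivalent:
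\begin{enumerate}
\item[(a)] for every $t>0$, the difference between $x(t)$ and its spatial mean tends to zero in $L^2$ as $\beta\to+\infty$, uniformly for bounded initial data;
\item[(b)] $V\cdot\nabla$ has no nonconstant eigenfunction in $W^{1,p}$.
\end{enumerate}
For $p=2$ this is \cite[Theorem 1.2]{CKRZ} on the torus. For $p>2$, enhanced dissipation was proved under mixing assumptions on the flow in \cite{FHX}.
\end{example}

\begin{thebibliography}{99}
\bibitem{ACC} H. Attouch, A. Cabot, M.-O. Czarnecki, Asymptotic behavior of nonautonomous monotone and subgradient evolution equations, \emph{Trans. Amer. Math. Soc.} 370 (2018), 755--790.
\bibitem{AC} H. Attouch, M.-O. Czarnecki, Asymptotic behavior of coupled dynamical systems with multiscale aspects, \emph{J. Differential Equations} 248 (2010), 1315--1344.
\bibitem{ACP} H. Attouch, M.-O. Czarnecki, J. Peypouquet, Prox-penalization and splitting methods for constrained variational problems, \emph{SIAM J. Optim.} 21 (2011), 149--173.
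\bibitem{BB} S. Banert, R. I. Bo\c{t}, Backward penalty schemes for monotone inclusion problems, arXiv:1407.0258 (2014).
\bibitem{Benilan} Ph. B\'enilan, \emph{\'Equations d'\'evolution dans un espace de Banach quelconque et applications}, Th\`ese, Orsay, 1972.
\bibitem{BCH} R. I. Bo\c{t}, E. Chenchene, D. A. Hulett, Regularized extragradient method for structured bilevel optimization in continuous and discrete time, arXiv:2608.29181 (2026).
\bibitem{BC} R. I. Bo\c{t}, E. R. Csetnek, Forward-backward and Tseng's type penalty schemes for monotone inclusion problems, \emph{Set-Valued Var. Anal.} 22 (2014), 313--331.
\bibitem{Brezis} H. Br\'ezis, \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}, North-Holland, 1973.
\bibitem{BP} H. Br\'ezis, A. Pazy, Convergence and approximation of semigroups of nonlinear operators in Banach spaces, \emph{J. Funct. Anal.} 9 (1972), 63--74.
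\bibitem{BBI} D. Burago, Yu. Burago, S. Ivanov, \emph{A Course in Metric Geometry}, American Mathematical Society, 2001.
\bibitem{BFNPY} D. Burgarth, P. Facchi, H. Nakazato, S. Pascazio, K. Yuasa, Generalized adiabatic theorem and strong-coupling limits, \emph{Quantum} 3 (2019), 152.
\bibitem{Cabot} A. Cabot, Proximal point algorithm controlled by a slowly vanishing term: applications to hierarchical minimization, \emph{SIAM J. Optim.} 15 (2005), 555--572.
\bibitem{CPS} R. Cominetti, J. Peypouquet, S. Sorin, Strong asymptotic convergence of evolution equations governed by maximal monotone operators with Tikhonov regularization, \emph{J. Differential Equations} 245 (2008), 3753--3763.
\bibitem{CKRZ} P. Constantin, A. Kiselev, L. Ryzhik, A. Zlato\v{s}, Diffusion and mixing in fluid flow, \emph{Ann. of Math.} 168 (2008), 643--674.
\bibitem{DS} C. M. Dafermos, M. Slemrod, Asymptotic behavior of nonlinear contraction semigroups, \emph{J. Funct. Anal.} 13 (1973), 97--106.
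\bibitem{FHX} Y. Feng, B. Hu, X. Xu, Dissipation enhancement for a degenerated parabolic equation, arXiv:2104.12578 (2021).
\bibitem{Fitzpatrick} S. Fitzpatrick, Representing monotone operators by convex functions, \emph{Proc. Centre Math. Anal. Austral. Nat. Univ.} 20 (1988), 59--65.
\bibitem{Nguetseng} G. Nguetseng, A general convergence result for a functional related to the theory of homogenization, \emph{SIAM J. Math. Anal.} 20 (1989), 608--623.
\bibitem{Schochet} S. Schochet, Fast singular limits of hyperbolic PDEs, \emph{J. Differential Equations} 114 (1994), 476--512.
\end{thebibliography}

\end{document}
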